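\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the averaged alternating modified reflections method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsushita proved that, under a constraint qualification, the projected iterates of the averaged alternating modified reflections (AAMR) method converge weakly to the solution of the best approximation problem. We prove this theorem, with strong convergence and an explicit bound, by adding two projection inequalities and expanding one square. The only fact used without proof is the variational characterization of the metric projection. Matsushita's rate and finite termination theorems are also recovered. A separate argument shows that the constraint qualification can be dropped.
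\end{abstract}

\noindent{\bf Keywords:} AAMR method, best approximation, strong convergence, convergence rate, finite termination, Hilbert space

\medskip
\noindent{\bf MSC2020:} 47H09, 47J25, 90C25

\section{Introduction}
Throughout, $H$ is a real Hilbert space and $A,B\subset H$ are closed convex sets with $A\cap B\neq\emptyset$. For a point $q\in H$, the best approximation problem
\[
\mbox{minimize}\quad\|y-q\|\quad\mbox{subject to}\quad y\in A\cap B
\]
has the unique solution $p=P_{A\cap B}(q)$, where $P_C$ is the metric projection onto $C$. The AAMR method of Arag\'on Artacho and Campoy \cite{AC} approximates $p$ using projections onto the two sets separately. From any $x_0\in H$, and with $\alpha,\beta\in(0,1)$, it generates
\begin{equation}\label{AAMR}
\left\{\begin{array}{l}
y_n=P_A(x_n+q),\\[2pt]
x_{n+1}=(1-\alpha)x_n+\alpha(2\beta P_{B-q}-I)(2\beta P_{A-q}-I)(x_n).
\end{array}\right.
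\end{equation}
The main theorem of Matsushita \cite[Theorem 3.1]{M} states that $\{y_n\}$ converges weakly to $p$ under the constraint qualification
\begin{equation}\label{CQ}
q-p\in N_A(p)+N_B(p),
\end{equation}
where $N_A$ and $N_B$ are the normal cones. Its proof combines the Krasnosel'ski\u{\i}--Mann theorem, a description of the fixed points of the iteration, and Bauschke's demiclosedness principle \cite{B}.

The convergence is now known to be strong. The published version of \cite{AC} deduces this from a theorem of Combettes \cite{C} on the Douglas--Rachford method of Lions and Mercier \cite{LM}. The later proofs in \cite{AC2,ABMW,DP2} follow the same plan: they rewrite (\ref{AAMR}) as a Douglas--Rachford iteration for strongly monotone operators and invoke a convergence theorem for such iterations. The shortest proofs of such theorems that we know telescope an energy inequality; see Davis and Yin \cite[Theorem 2.1]{DY}, Dao and Phan \cite[Section 4]{DP1}, and Moursi and Saurette \cite[Lemma 3.6 and Theorem 4.2]{MS}.

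Our first and main aim is a direct proof. We keep the telescoping, but obtain the inequality straight from the two projections and the identity
\begin{equation}\label{form}
\|a\|^2-2\beta\pair{a}{b}+\|b\|^2=\beta\|a-b\|^2+(1-\beta)(\|a\|^2+\|b\|^2).
\end{equation}
The proof needs no monotone operators, resolvents, properties of reflections, fixed point theorems or weak compactness.

Our second aim is the rate $\|y_n-P_B(y_n)\|=o(1/\sqrt n)$ of \cite[Theorem 4.1]{M}. We derive it from the same inequality, and then show that both the rate and the strong convergence hold without (\ref{CQ}). Our third aim is the finite termination theorem \cite[Theorem 5.1]{M}. There the removal of (\ref{CQ}) is useful, because the hypotheses of that theorem do not imply it.

Section 2 fixes the notation. Section 3 proves the main theorem and uses nothing from the later sections. Sections 4 and 5 treat the rate and finite termination, and Section 6 concludes.

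\section{Basic definitions and preliminaries}
Let $C\subset H$ be nonempty, closed and convex. Its normal cone at $c\in C$ is
\[
N_C(c)=\{u\in H:\pair{u}{c'-c}\le0\mbox{ for all }c'\in C\}.
\]
We use the standard characterization of the projection \cite[Chapter 3]{BC}: for $x\in H$ and $c\in C$,
\begin{equation}\label{proj}
c=P_C(x)\iff x-c\in N_C(c).
\end{equation}
If $c=P_C(x)$ and $c'=P_C(x')$, the sum of $\pair{x-c}{c'-c}\le0$ and $\pair{x'-c'}{c-c'}\le0$ is
\begin{equation}\label{firm}
\|P_C(x)-P_C(x')\|^2\le\pair{x-x'}{P_C(x)-P_C(x')}.
\end{equation}

From now on $\beta\in(0,1)$ and $\alpha\in(0,1]$, so the value $\alpha=1$ is also allowed. Replacing $(A,B,q)$ by $(A-q,B-q,0)$ shifts $y_n$ and $p$ by $-q$, and changes neither $x_n$ nor the two sides of (\ref{CQ}). \emph{We therefore take $q=0$ in all proofs.} Then (\ref{AAMR}) reads $y_n=P_A(x_n)$ and $x_{n+1}=T(x_n)$, where
\begin{equation}\label{T}
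T=I-2\alpha\beta(P_A-Q),\qquad Q(x)=P_B(2\beta P_A(x)-x).
\end{equation}

\section{Strong convergence result}
We begin with the inequality that will be telescoped.

\begin{lemma}\label{key}
Let $x,z\in H$, $a=P_A(x)-P_A(z)$ and $b=Q(x)-Q(z)$. Then
\[
\|x-z\|^2-\|T(x)-T(z)\|^2\ge4\alpha\beta(1-\beta)(\|a\|^2+\|b\|^2).
\]
\end{lemma}
\begin{proof}
Put $h=x-z$. By (\ref{firm}), $\|a\|^2\le\pair{h}{a}$ and $\|b\|^2\le\pair{2\beta a-h}{b}$. Adding these and using (\ref{form}) gives
\[
\pair{h}{a-b}-\beta\|a-b\|^2\ge(1-\beta)(\|a\|^2+\|b\|^2).
\]
Since $T(x)-T(z)=h-2\alpha\beta(a-b)$, we also have
\[
\|h\|^2-\|T(x)-T(z)\|^2=4\alpha\beta\bigl(\pair{h}{a-b}-\alpha\beta\|a-b\|^2\bigr).
\]
The claim follows because $\alpha\le1$.
\end{proof}

The next theorem contains \cite[Theorem 3.1]{M}.

\begin{theorem}\label{main}
Let $\{y_n\}$ be generated by (\ref{AAMR}), and suppose that $q-p=u+v$ with $u\in N_A(p)$ and $v\in N_B(p)$. Put $z=p-q+2(1-\beta)u$. Then
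\begin{equation}\label{bound}
\sum_{n=0}^\infty\|y_n-p\|^2\le\frac{\|x_0-z\|^2}{4\alpha\beta(1-\beta)}.
\end{equation}
In particular, $\{y_n\}$ converges strongly, hence weakly, to $P_{A\cap B}(q)$.
\end{theorem}
\begin{proof}
With $q=0$ we have $p+u+v=0$, and so
\[
z=p+2(1-\beta)u,\qquad 2\beta p-z=p+2(1-\beta)v.
\]
By (\ref{proj}), $P_A(z)=p$ and $Q(z)=p$, whence $T(z)=z$. Lemma \ref{key} now gives
\begin{equation}\label{tele}
4\alpha\beta(1-\beta)\bigl(\|y_n-p\|^2+\|Q(x_n)-p\|^2\bigr)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2.
\end{equation}
Summing over $n$ proves (\ref{bound}).
\end{proof}

\begin{remark}
The point $z$ comes from the proof of \cite[Theorem 3.1]{AC}. Nor is the estimate itself new: after a change of variables, Lemma \ref{key} and (\ref{tele}) are cases of the energy inequalities in \cite{DY,DP1,MS}. What is simpler is the derivation. To reach Theorem \ref{main} through those papers, one must
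\begin{itemize}
\item[(i)] represent $\beta P_A$ and $\beta P_B$ as resolvents of strongly monotone operators;
\item[(ii)] relate $p$ to a zero of their sum, and that zero to a fixed point of $T$;
\item[(iii)] prove the energy inequality for the relaxed composition of two reflected resolvents.
\end{itemize}
Here (i) is absent, (ii) is replaced by the two formulas for $z$ and $2\beta p-z$, and (iii) by the two displays in the proof of Lemma \ref{key}.
\end{remark}

\begin{remark}
Identity (\ref{form}) explains the role of $\beta$. For $\beta<1$ the quadratic form controls $a$ and $b$ separately. For $\beta=1$, which is the Douglas--Rachford method, it controls only $a-b$, and strong convergence can fail \cite{BLW}. Equality holds in (\ref{bound}) when $A=H$, $B=\{0\}$, $q=0$ and $\alpha=1$, since then $z=0$ and $y_n=(1-2\beta)^nx_0$.
\end{remark}

\section{Convergence rate result}
As in \cite{M}, we measure infeasibility by $r(x_n)=\|y_n-P_B(y_n)\|$, which is unchanged by the reduction to $q=0$. Write
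\[
w_n=Q(x_n),\qquad d_n=y_n-w_n,\qquad\lambda=2\alpha\beta.
\]
Then $x_{n+1}=x_n-\lambda d_n$, and $r(x_n)\le\|d_n\|$ because $w_n\in B$. For any sequence $\{s_n\}$ and $n\ge1$, let $\Delta s_n=s_n-s_{n-1}$. The second part of the next lemma is the usual argument for monotone summable sequences; see \cite[Fact 1.1]{DY}.

\begin{lemma}\label{steps}
We have $\sum_n(\|\Delta y_n\|^2+\|\Delta w_n\|^2)<\infty$. Moreover, if $\sum_n\|d_n\|^2<\infty$, then $\|d_n\|=o(1/\sqrt n)$.
\end{lemma}
\begin{proof}
Lemma \ref{key}, applied to $x_n$ and $x_{n-1}$, gives
\[
4\alpha\beta(1-\beta)(\|\Delta y_n\|^2+\|\Delta w_n\|^2)\le\lambda^2(\|d_{n-1}\|^2-\|d_n\|^2).
\]
Summation proves the first claim. The inequality also shows that $\|d_n\|$ is nonincreasing. Hence $n\|d_n\|^2\le2\sum_{k\ge n/2}\|d_k\|^2$, which proves the second.
\end{proof}

This yields \cite[Theorem 4.1]{M}.

\begin{theorem}\label{rate}
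If (\ref{CQ}) holds, then $r(x_n)=o(1/\sqrt n)$.
\end{theorem}
\begin{proof}
By (\ref{tele}), the sequences $\{y_n-p\}$ and $\{w_n-p\}$ are square summable. So is their difference $\{d_n\}$, and Lemma \ref{steps} applies.
\end{proof}

If (\ref{CQ}) fails, then $T$ has no fixed point \cite[Theorem 3.1]{AC}, so (\ref{tele}) is unavailable. A dual objective function can take the place of $\|x_n-z\|^2$.

\begin{theorem}\label{free}
Assume only that $A\cap B\neq\emptyset$. Then $r(x_n)=o(1/\sqrt n)$, and $\{y_n\}$ converges strongly to $P_{A\cap B}(q)$.
\end{theorem}
\begin{proof}
Put $\mu=2(1-\beta)$ and
\[
u_n=\frac{x_n-y_n}{\mu},\qquad v_n=\frac{2\beta y_n-x_n-w_n}{\mu},\qquad c_n=y_n-\frac{d_n}{\mu}.
\]
Then $u_n+v_n+c_n=0$, and (\ref{proj}) gives $u_n\in N_A(y_n)$ and $v_n\in N_B(w_n)$. Since $p\in A\cap B$, each of the three terms of
\[
D_n=\pair{u_n}{y_n-p}+\pair{v_n}{w_n-p}+\tfrac12\|c_n-p\|^2
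\]
is nonnegative.

We first prove the rate. From $\pair{u_{n-1}}{\Delta y_n}\le0$, $\pair{v_{n-1}}{\Delta w_n}\le0$ and the convexity of $\|\cdot\|^2$, we get
\begin{align*}
\Delta D_n&\le\pair{\Delta u_n}{y_n-p}+\pair{\Delta v_n}{w_n-p}+\pair{\Delta c_n}{c_n-p}\\
&=-\mu^{-1}\pair{\mu\Delta v_n+\Delta c_n}{d_n},
\end{align*}
where the equality uses $\Delta u_n=-\Delta v_n-\Delta c_n$. As $-\Delta x_n=\lambda d_n-\lambda\Delta d_n$, we can write
\[
\mu\Delta v_n+\Delta c_n=\lambda d_n+g_n,\qquad g_n=\Delta(2\beta y_n-w_n+c_n-\lambda d_n).
\]
The vector $g_n$ is a linear combination of $\Delta y_n$ and $\Delta w_n$ with constant coefficients. Thus $\sum_n\|g_n\|^2<\infty$ by Lemma \ref{steps}. Now
\[
\mu\Delta D_n\le-\lambda\|d_n\|^2-\pair{g_n}{d_n}\le-\frac{\lambda}{2}\|d_n\|^2+\frac{1}{2\lambda}\|g_n\|^2.
\]
Since $D_n\ge0$, summation gives $\sum_n\|d_n\|^2<\infty$. By Lemma \ref{steps}, $r(x_n)\le\|d_n\|=o(1/\sqrt n)$.

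We turn to convergence. The rate implies $\|x_n\|\le\|x_0\|+\lambda\sum_{k<n}\|d_k\|=O(\sqrt n)$. By (\ref{firm}), $y_n$ and $v_n$ are values at $x_n$ of fixed Lipschitz maps, so their norms are also $O(\sqrt n)$. Substituting $u_n=\mu^{-1}d_n-y_n-v_n$ into $\pair{u_n}{y_n-p}+\pair{v_n}{w_n-p}\ge0$, we obtain
\begin{equation}\label{last}
\pair{y_n}{y_n-p}\le\pair{d_n}{\mu^{-1}(y_n-p)-v_n}=o(1).
\end{equation}
In particular, $\{y_n\}$ is bounded. Its weak cluster points lie in $A\cap B$, because $y_n\in A$, $y_n-d_n\in B$, $d_n\to0$, and closed convex sets are weakly closed. By (\ref{proj}), $\pair{p}{y-p}\ge0$ for all $y\in A\cap B$. Weak sequential compactness therefore gives $\liminf_n\pair{p}{y_n-p}\ge0$. Together with (\ref{last}), this shows that
\[
\|y_n-p\|^2=\pair{y_n}{y_n-p}-\pair{p}{y_n-p}\to0.\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha=1$, $\beta=1/2$ and $x_0=0$, scheme (\ref{AAMR}) is Dykstra's algorithm for two sets, with correction vectors $u_n$ and $v_n$. Convergence without (\ref{CQ}) is then the theorem of Boyle and Dykstra \cite{BD}. Up to sign and an additive constant, $D_n$ is the dual objective used to analyze that algorithm in \cite{GM,Han}, and we have borrowed it from there. To our knowledge, Theorem \ref{free} is new for general $\alpha$ and $\beta$. It is consistent with \cite[Theorem 4.1]{AC}, where the divergence asserted in the absence of (\ref{CQ}) concerns $\{x_n\}$.
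\end{remark}

\section{Finite termination result}
Following \cite{RHM,M}, we move a cone into its own interior and apply the method to the shifted cone.

\begin{assumption}\label{cone}
The set $B$ is a closed convex cone, $e\in\operatorname{int}B$, $\gamma>0$, and $A\cap(B+\gamma e)\neq\emptyset$.
\end{assumption}

The following is \cite[Theorem 5.1]{M}. As in that paper's proof, finite termination means that the iterates enter $A\cap\operatorname{int}B$ and remain there.

\begin{theorem}\label{finite}
Under Assumption \ref{cone}, let $\{y_n\}$ be generated by (\ref{AAMR}) with $q=0$ and with $B+\gamma e$ in place of $B$. Then $y_n\in A\cap\operatorname{int}B$ for all sufficiently large $n$.
\end{theorem}
\begin{proof}
The set $B+\gamma\operatorname{int}B$ is open and contained in the convex cone $B$. Hence $B+\gamma e\subset\operatorname{int}B$. By Theorem \ref{free}, the points $y_n\in A$ converge strongly to a point of $B+\gamma e$, so they eventually lie in $\operatorname{int}B$.
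\end{proof}

\begin{remark}
If the pair $\{A,B+\gamma e\}$ satisfies (\ref{CQ}), then Theorem \ref{main} suffices for this argument. The proof in \cite{M} relies on that condition, which holds for small $\gamma$ but not for every admissible $\gamma$. For example, in $\mathbb{R}^2$ let $A$ be the closed unit disc centered at $(1,0)$, let $B$ be the closed upper half-plane, and take $e=(0,1)$ and $\gamma=1$. Then $A\cap\operatorname{int}B\neq\emptyset$ and $A\cap(B+e)=\{(1,1)\}$. Both normal cones at $(1,1)$ are vertical, so their sum does not contain $(-1,-1)$. Theorem \ref{finite} covers this case too.
\end{remark}

\section{Conclusion}
Under the constraint qualification, strong convergence of the projected AAMR iterates follows from one elementary inequality, applied to an iterate and an explicit fixed point. The same inequality, applied to consecutive iterates, then gives the $o(1/\sqrt n)$ rate. With an additional estimate for the dual objective, both conclusions hold whenever the two sets intersect, and finite termination follows.

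\end{document}
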